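\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\Th}{\Theta}
\newcommand{\crt}{\mathrm{crt}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title[Topology trivialization in wide deep networks]{A Sharp Threshold for Topology Trivialization\\ in Wide Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the strength of a random magnetic field at which the loss of a wide deep network is left with a single critical point. The network is fully connected or convolutional, has any fixed depth and a smooth bounded activation such as $\tanh$, and all its layers are trained. The data set is fixed and deterministic. To a smooth, convex, Lipschitz loss on the outputs we add weight decay and a Gaussian field, with a common coefficient $\nu$. At width $n$ the critical value is $\nu_c=c_*\sqrt{2\log n}$, where $c_*$ is computed from the forward and backward kernels of the network.

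Let $n\to\infty$ and $(\nu/\nu_c)^2\to\beta$. If $\beta>1$, then with high probability there is exactly one critical point in the entire parameter space. If $1/2<\beta<1$ and one of the kernels is nonsingular, the number of local minima, counted at resolution $1/n$, is $\exp(n^{1-\beta+o(1)})$. The upper bound holds for all $0<\beta<1$, and so does the lower bound when there is one hidden layer. The transition is caused by a vanishing fraction of neurons that receive an unusually large back-propagated signal and become bistable.
\end{abstract}

\maketitle

\section{Introduction}

A random linear term can simplify a non-convex function drastically. A spherical spin glass has exponentially many critical points on average, but above an explicit magnetic field only one minimum and one maximum remain~\cite{F15,BCNS}. Chaudhari and Soatto~\cite{CS} proposed to use this ``topology trivialization'' in deep learning: add a fixed random field to the loss, start near the critical strength, and reduce the field during training. They obtained the critical strength by replacing the network with a spin glass, and left the landscape of actual architectures for future work. Does a deep network have such a transition? If so, where is it, and how many minima appear on the other side?

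We answer these questions for networks of large width $n$, with a smooth bounded activation and a fixed data set. We work with the empirical loss itself, as a function of all the weights, and the field is the only random object. Weight decay takes the place of the spherical constraint and shares a coefficient $\nu$ with the field. The critical value is
\[
\nu_c=c_*\sqrt{2\log n},
\]
where the constant $c_*$ is given by a finite recursion over the layers. Above $\nu_c$ the loss has exactly one critical point (Thm.~\ref{thm:trivial}). For $\nu/\nu_c$ between $1/\sqrt2$ and $1$, the logarithm of the number of local minima, at resolution $1/n$, is $n^{1-(\nu/\nu_c)^2+o(1)}$ (Thm.~\ref{thm:count}). This count needs a nonsingularity condition, which holds for instance for fully connected networks with linearly independent inputs. For any fixed ratio $\nu/\nu_c$ in $(0,1)$, all critical points give nearly the same outputs on the data (Thm.~\ref{thm:quality}).

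The mechanism differs from that of the spherical model. At the threshold almost every neuron is far from being unstable. However, the signal back-propagated to a neuron is approximately Gaussian, and the largest of $n$ such signals is of order $\sqrt{\log n}$. A neuron with a large enough signal can settle at either of two values of its pre-activation. We show that these neurons choose independently of each other and that the landscape has no other source of multiplicity at the threshold. The main difficulty is to control all critical points at once: every neuron is coupled to the adjacent layers through dense random matrices, which are the field itself.

\section{Related work}

Trivialization was discovered through the expected number of critical points of isotropic Gaussian fields~\cite{FL,F15}. High-probability statements were proved for mixed spherical models in~\cite{BCNS} and for multi-species models in~\cite{HS}. The reductions from deep networks to such models in~\cite{Cho,CS} rely on simplifying assumptions about the paths of the network. Recent work applies the Kac--Rice formula directly to empirical risks~\cite{MS,MBB}. It treats Gaussian inputs and models of single-index type, with a sample size proportional to the dimension. Our regime is complementary: the sample size is fixed, but the model is deep and the data are arbitrary.

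Spurious local minima of neural networks have been exhibited by constructing suitable data or labels~\cite{AHW,DLS}. In the other direction, wide networks are close to their linearization near a random initialization~\cite{JGH,Aro,COB}, and penalizing the distance to the initialization then leads to kernel ridge regression~\cite{HLY}. The closest result on the trivial side is that of Liu, Zhu and Belkin~\cite{LZB}. They bound the Hessian of a wide network near its initialization by the largest entries of the back-propagated vectors. The same quantity drives our transition. Their bounds are local and hold up to logarithmic factors, whereas we need the exact constant, a statement about the whole parameter space, and a converse. We do not know of an earlier sharp trivialization threshold, or of matching bounds on the number of minima, for the loss of a deep nonlinear network.

Several of our tools are standard. Removing a neuron to recover independence is the cavity or leave-one-out method~\cite{MPV,EK}. Our estimates on sparse vectors are of restricted isometry type~\cite{CT}. The kernel recursions are those of~\cite{JGH,Aro}, and we derive the backward one by Gaussian conditioning as in~\cite{Bol,Yang}.

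\section{Preliminaries}

\subsection{The network and its loss}

Consider $p\ge1$ hidden layers with $n$ neurons (or channels) each. The pre-activations of layer $\ell$ form a matrix $Z_\ell\in\R^{n\times M_\ell}$, with a row for each neuron and a column for each pair of a sample and a spatial position. They are given by
\begin{equation}\label{eq:net}
Z_1=W_1X,\qquad H_\ell=\phi(Z_\ell),\qquad
Z_{\ell}=\frac1{\sqrt n}\sum_{k=1}^K W_{\ell,k}\,H_{\ell-1}A_{\ell,k}\quad(2\le\ell\le p+1).
\end{equation}
Here $X\in\R^{d\times M_1}$ holds the inputs or input patches, and the matrices $A_{\ell,k}\in\R^{M_{\ell-1}\times M_\ell}$ are arbitrary and fixed. The weights $\theta$ consist of $W_1\in\R^{n\times d}$, $W_{\ell,k}\in\R^{n\times n}$ for $2\le\ell\le p$, and $W_{p+1,k}\in\R^{1\times n}$. Taking $K=1$ and $A_{\ell,1}=I$ gives a fully connected network. Shift and averaging matrices give convolutions and average pooling. The outputs on the data form the row vector
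\[
f(\theta)=s\,Z_{p+1}/\sqrt n,
\]
where $s>0$ is a gain. The choice $s=1$ is the feature learning normalization of~\cite{YH}.

Let the field $h$ have the shape of $\theta$ and independent standard Gaussian entries. We study
\begin{equation}\label{eq:loss}
L(\theta)=\frac ns\,\Psi\big(f(\theta)\big)+\nu\Big(\frac12\norm{\theta}^2-\langle h,\theta\rangle\Big),
\end{equation}
where the data term $\Psi$ contains the labels. Tying the weight decay to the field keeps the weights at unit scale for large $\nu$, as the Lagrange multiplier of a spherical constraint would. We assume the following throughout.
\begin{enumerate}[(i)]
\item The activation $\phi$ is $C^3$, and $\phi,\phi',\phi''$ are bounded. The function $\phi''$ is odd, $|\phi''|$ attains its maximum $\kappa$ at some $z_0>0$, and $\phi'''\neq0$ on $(-z_0,z_0)$. Examples are $\tanh$, the logistic function, $\mathrm{erf}$, $\arctan$ and $\sin$.
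\item The function $\Psi$ is convex and $C^2$, with bounded gradient and Hessian. The cross-entropy loss is an example.
\item The depth, $X$, $A_{\ell,k}$, $\phi$ and $\Psi$ stay fixed as $n\to\infty$, and $s/\nu\to\rho\in[0,\infty)$.
\end{enumerate}
``With high probability'' means with probability over $h$ tending to one as $n\to\infty$.

\subsection{Kernels and the critical field}

Vectors indexed by columns are written as rows, and $\odot$ is the entrywise product. Put $\Sigma_1=\Th_1=X^\top X$. With $z\sim \mathrm N(0,\Sigma_\ell)$, let $Q_\ell=\E\,\phi(z)^\top\phi(z)$ and $\dot Q_\ell=\E\,\phi'(z)^\top\phi'(z)$, and define
\[
\Sigma_{\ell+1}=\sum_kA_{\ell+1,k}^\top Q_\ell A_{\ell+1,k},\qquad
\Th_{\ell+1}=\Sigma_{\ell+1}+\sum_kA_{\ell+1,k}^\top(\dot Q_\ell\odot\Th_\ell)A_{\ell+1,k}.
\]
Thus $\Th_\ell$ is the tangent kernel of one neuron of layer $\ell$. Let $\alpha$ solve
\begin{equation}\label{eq:alpha}
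\alpha=-\nabla\Psi(\rho\,\alpha\Th_{p+1}).
\end{equation}
A solution exists by Brouwer's theorem. It is unique, because for two solutions the monotonicity of $\nabla\Psi$ forces $\rho(\alpha-\alpha')\Th_{p+1}=0$. For $\rho>0$, it is the residual of kernel regression with ridge $1/\rho$. The backward kernels are
\[
\Gamma_p=\sum_kA_{p+1,k}\,\alpha^\top\alpha\,A_{p+1,k}^\top,\qquad
\Gamma_{\ell-1}=\sum_kA_{\ell,k}(\dot Q_\ell\odot\Gamma_\ell)A_{\ell,k}^\top .
\]
For $1\le \ell\le p$ and $y\in\R^{M_\ell}$, set
\begin{equation}\label{eq:c}
|y|_\ell=\kappa\,\big\lVert\Th_\ell^{1/2}\,\diag(|y_i|)\,\Th_\ell^{1/2}\big\rVert_{\rm op},\qquad
c_\ell=\max_{|v|=1}\big|v\,\Gamma_\ell^{1/2}\big|_\ell,\qquad c_*=\max_{\ell\le p}c_\ell,
\end{equation}
where $|v|$ is the Euclidean norm. We exclude degenerate cases by one more standing assumption.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item The diagonals of $\Th_1,\dots,\Th_p$ are positive, so that each $|\cdot|_\ell$ is a norm, and $c_*>0$.
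\end{enumerate}
The critical field and the order parameter are
\begin{equation}\label{eq:nuc}
\nu_c=c_*\sqrt{2\log n},\qquad \beta=\lim_{n\to\infty}(\nu/\nu_c)^2\in(0,\infty],
\end{equation}
where we assume that the limit exists.

\section{Perturbations of the loss}

Sec.~\ref{ss:trivial} treats fields above $\nu_c$. Sec.~\ref{ss:count} counts the minima below $\nu_c$, and Sec.~\ref{ss:quality} compares these minima with each other. The appendices contain the complete proofs.

\subsection{Total trivialization}\label{ss:trivial}

\begin{theorem}\label{thm:trivial}
Assume (i)--(iv) and $1<\beta\le\infty$. With high probability, $L$ has exactly one critical point, which is its global minimum.
\end{theorem}

Since $L$ is coercive, gradient flow then reaches the global minimum from every initialization. The usual tangent kernel scaling, $s=\sqrt n$ with $\nu$ proportional to $s$, is a case of $\beta=\infty$.

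\begin{proof}[Sketch (cf.\ Appendix~\ref{app:proofs})]
Write the equation $\nabla L=0$ by back-propagation, and clip the signal received by each neuron so that its norm $|\cdot|_\ell$ stays below one. The Jacobians of any $o(n)$ neurons are nearly orthogonal, with Gram matrices close to $\Th_\ell$. This makes the clipped equations uniquely solvable and stable. By stability, a neuron can be removed without changing its signal, which is therefore close to $\mathrm N(0,\Gamma_\ell/\nu^2)$. For $\beta>1$ no signal is clipped. A second use of stability shows that every critical point equals the clipped solution.
\end{proof}

\subsection{Scaling of local minima}\label{ss:count}

Let $\crt$ be the largest number of critical points of $L$ at pairwise distances at least $1/n$. Define $\crt_0$ in the same way for local minima. Call the network \emph{nonsingular} if $\Sigma_\ell$ is positive definite for some layer with $c_\ell=c_*$.

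A fully connected network with linearly independent inputs is nonsingular. Indeed, $\Sigma_1\succ0$, and $\Sigma_\ell\succ0$ implies $Q_\ell\succ0$ because $\phi$ is not constant. For a convolutional network with a tap $A_{\ell,k}=I$ in every hidden layer, the same argument shows that $Q_1\succ0$ implies $\Sigma_\ell\succ0$ for $2\le\ell\le p$.

\begin{theorem}\label{thm:count}
Assume (i)--(iv), let $0<\beta<1$ and fix $\eta>0$. With high probability,
\[
\log\crt\le n^{1-\beta+\eta}.
\]
Suppose in addition that the network is nonsingular, and that $\beta>1/2$ or $p=1$. Then with high probability,
\[
\log\crt_0\ge n^{1-\beta-\eta}.
\]
\end{theorem}

For nonsingular networks, the constant $c_*$ in Thm.~\ref{thm:trivial} therefore cannot be lowered.

\begin{proof}[Sketch (cf.\ Appendix~\ref{app:proofs})]
Every critical point solves the clipped equations with an extra force on $R\approx n^{1-\beta}$ neurons. Counting these forces gives the upper bound. When $R\ll\sqrt n$, the pre-activation of each neuron $j$ is an approximate critical point of
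\begin{equation}\label{eq:single}
z\mapsto\tfrac12(z-z_j)\Th_\ell^{-1}(z-z_j)^\top-\sum_i y_{j,i}\,\phi(z_i),
\end{equation}
where the Gaussian vectors $z_j$ and $y_j$ are the same for all critical points. The function~\eqref{eq:single} can have two wells once $|y_j|_\ell>1$, and this happens for $n^{1-\beta+o(1)}$ neurons. For any assignment of wells we add a penalty that vanishes in the assigned wells. The penalty turns out to be inactive at the global minimum of the penalized loss, which is thus a local minimum of $L$.
\end{proof}

\subsection{Quality of the perturbed minima}\label{ss:quality}

\begin{theorem}\label{thm:quality}
Assume (i)--(iv), let $0<\beta<1$ and fix $\eta>0$. With high probability, any two critical points $\theta,\theta'$ satisfy
\[
\norm{\theta-\theta'}\le n^{(1-\beta)/2+\eta},\qquad |f(\theta)-f(\theta')|\le n^{-\beta/2+\eta},\qquad |f(\theta)-\rho\,\alpha\Th_{p+1}|\le\eta .
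\]
\end{theorem}

The minima created at the transition are thus numerous, but they fit the data equally well.

\section{Examples}

\subsection{Dependence on the data}
Take one fully connected hidden layer, $\phi=\tanh$, $s=1$, and the logistic loss summed over samples with labels $\pm1$. Then $\kappa=4/(3\sqrt3)$, $|\alpha_i|=1/2$ and $\Gamma_1=\alpha^\top\alpha$. Hence, whatever the labels,
\[
\nu_c=\frac{2}{3\sqrt3}\,\norm{X}_{\rm op}^2\sqrt{2\log n}.
\]

\subsection{Dependence on the depth}
Take a fully connected network with $s=1$ and a single sample, whose squared norm $q$ satisfies $q=\E\,\phi(z)^2$ for $z\sim\mathrm N(0,q)$. Put $\lambda=\E\,\phi'(z)^2$. Then $\Th_\ell=q(1+\lambda+\dots+\lambda^{\ell-1})$ and $\Gamma_\ell=\Psi'(0)^2\lambda^{p-\ell}$. The constant $c_\ell=\kappa\Th_\ell\Gamma_\ell^{1/2}$ increases with $\ell$, so
\[
\nu_c=\kappa\,q\,|\Psi'(0)|\,(1+\lambda+\dots+\lambda^{p-1})\sqrt{2\log n}.
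\]
The prefactor is bounded in the depth in the ordered phase $\lambda<1$ of~\cite{Poole}, and exponential in the chaotic phase $\lambda>1$. The linear growth in $p$ predicted by the spin glass model of~\cite{CS} occurs exactly at $\lambda=1$.

\section{Discussion}

In the range of Thm.~\ref{thm:count} the number of minima is a stretched exponential. For nonsingular networks, a regime next to the threshold with polynomially many minima, of the kind sought in~\cite{CS}, is therefore confined to $\nu/\nu_c\to1$. We have not analyzed this window.

For $p\ge2$ and $\beta\le1/2$ we prove only the upper bound on the number of minima. In that range the bistable neurons are numerous enough that a coordinated choice of wells could shift the input of another neuron by a constant. We expect the exponent $1-\beta$ to persist, but our argument does not show it. Bounded $\nu$, unbounded or non-smooth activations, and data sets that grow with the width are also outside our results.

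\section{Conclusions}

A random field with weight decay trivializes the loss of a wide deep network with a smooth bounded activation on fixed data. The required strength can be computed from the kernels of the network, and it is exact for nonsingular networks. It is set by the largest back-propagated signal, and just below it the number of minima is governed by the number of bistable neurons.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}

\section{Propagation of localized signals}\label{app:linear}

Put $\e=1/\nu$, so that $\e\to0$ and $\e s\to\rho$. The symbol $\norm{\cdot}$ is the Euclidean norm for arrays of weights or activations, and the operator norm for linear maps between them. For a neuron $j$, its layer is denoted by $\ell$ and its row in $V_\ell$ by $V_j$. Constants $C,c>0$ do not depend on $n$.

Write $W*H=n^{-1/2}\sum_kW_kHA_{\ell,k}$, so that $\norm{W*H}\le C\norm W\norm H/\sqrt n$. A superscript $0$ denotes the value at $\theta=h$. Define the linear maps
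\[
G_\ell H=h_\ell*H,\qquad F_\ell W=W*H^0_{\ell-1},\qquad F_1W=WX,\qquad \La_\ell V=\phi'(Z^0_\ell)\odot V,
\]
and $T_{\ell r}=G_\ell\La_{\ell-1}G_{\ell-1}\cdots\La_{r+1}G_{r+1}$ for $r<\ell$. The Jacobian of $Z_\ell$ at $\theta=h$ is
\begin{equation}\label{eq:J}
J_\ell u=F_\ell u_\ell+G_\ell\La_{\ell-1}J_{\ell-1}u=F_\ell u_\ell+\sum_{r<\ell}T_{\ell r}\La_rF_ru_r .
\end{equation}
Finally, let $Y_\ell=T_{p+1,\ell}^\top(\sqrt n\,\alpha)$.

\begin{lemma}\label{lem:good}
There are events $\mathcal E_n$, of probability tending to one, on which the following hold uniformly.
\begin{enumerate}[(a)]
\item $\norm{G_\ell}\le C$ and $|Z^0_{p+1}|\le\log n$.
\item $n^{-1}H_\ell^{0\top}H^0_\ell=Q_\ell+o(1)$ and $n^{-1}(\La_\ell Y_\ell)^\top(\La_\ell Y_\ell)=\dot Q_\ell\odot\Gamma_\ell+o(1)$.
\item Let $r\le\ell\le p+1$. Let $U$ and $V$ be unit arrays in layers $\ell$ and $r$, each with $o(n)$ nonzero rows. Then
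\[
\langle U,T_{\ell r}V\rangle=o(1)\quad(r<\ell),\qquad
\langle U,J_\ell J_r^\top V\rangle=\mathbf 1_{\{r=\ell\}}\langle U,V\Th_\ell\rangle+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $G_\ell$ is the usual bound on the norm of a Gaussian matrix. Given the lower layers, the rows of $Z^0_\ell$ are independent Gaussians with covariance $\hat\Sigma_\ell=n^{-1}\sum_kA_{\ell,k}^\top H^{0\top}_{\ell-1}H^0_{\ell-1}A_{\ell,k}$, where $\hat\Sigma_1=\Sigma_1$. Induction and the law of large numbers give the rest of (a), the first part of (b), and $n^{-1}\phi'(Z_\ell^0)^\top\phi'(Z_\ell^0)\to\dot Q_\ell$.

For the second part of (b) we use downward induction. The rows of $Y_p$ are independent $\mathrm N(0,\Gamma_p)$ vectors, independent of $Z^0_p$, which settles $\ell=p$. For $\ell<p$ we have $Y_\ell=G_{\ell+1}^\top V$ with $V=\La_{\ell+1}Y_{\ell+1}$. Let $\Pi$ be the projection of $\R^n$ onto the span of the columns of $H^0_\ell$. The forward pass and $V$ depend on $h_{\ell+1,k}$ only through $h_{\ell+1,k}\Pi$. Hence $(I-\Pi)Y_\ell=(I-\Pi)\tilde G^\top V$, where $\tilde G$ is a copy of $G_{\ell+1}$ independent of $V$ and of the forward pass. Since $\Pi$ has bounded rank, $\Pi\tilde G^\top V$ is bounded in probability. So is $\Pi Y_\ell$, which is the image of the Gaussian vector $h_{p+1}$ under an independent map of bounded norm and rank. Thus $\norm{Y_\ell-\tilde G^\top V}$ is bounded in probability. The rows of $\tilde G^\top V$ are conditionally independent Gaussians with covariance $n^{-1}\sum_kA_{\ell+1,k}V^\top VA_{\ell+1,k}^\top\to\Gamma_\ell$. The law of large numbers completes the step.

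For (c), first fix $U$ and $V$. If $r<\ell$, both $T_{\ell r}$ and $J_\ell J_r^\top$ have the form $G_\ell N$, where $N$ depends only on the lower layers and is bounded by (a). Given $N$, the variable $\langle U,G_\ell NV\rangle$ is a centered Gaussian of variance at most $C/n$. If $r=\ell=1$, then $J_1J_1^\top V=V\Th_1$. If $r=\ell\ge2$, then
\[
J_\ell J_\ell^\top V=V\hat\Sigma_\ell+G_\ell NG_\ell^\top V,\qquad N=\La_{\ell-1}J_{\ell-1}J_{\ell-1}^\top\La_{\ell-1}.
\]
Let $\bar N$ be the average of the $n$ diagonal blocks of $N$. By induction on $\ell$, applied to single rows, $\bar N=\dot Q_{\ell-1}\odot\Th_{\ell-1}+o(1)$. Given $N$, the variable $\langle U,G_\ell NG_\ell^\top V\rangle$ has mean $\langle U,V\sum_kA_{\ell,k}^\top\bar NA_{\ell,k}\rangle$. It is a quadratic form in $O(n)$ standard Gaussians whose matrix has norm $O(1/n)$. So in all cases the deviation from the conditional mean exceeds $t\le1$ with probability at most $2e^{-cnt^2}$.

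The unit arrays with at most $\delta n$ nonzero rows have, over all supports, $1/4$-nets of total size $\exp(Cn\delta\log(1/\delta))$. For each small fixed $\delta$, a union bound gives (c) for these arrays with error $C\sqrt{\delta\log(1/\delta)}+o(1)$, with high probability. We intersect these events over all small $\delta=1/m$ with $m\le m_n$, where $m_n\to\infty$ slowly.
\end{proof}

Until the cavity fields are introduced, we fix $h\in\mathcal E_n$ for each $n$ and argue deterministically. Each estimate is proved for an arbitrary sequence of objects satisfying its hypotheses. By taking the worst case for each $n$, it is uniform over any family that satisfies the hypotheses at a common rate.

Fix a scale $\mu=\mu_n>0$, and let $V$ be an array of norm $O(\mu)$. Call $V$ \emph{localized} if it has norm $o(\mu)$ outside some set of $o(n)$ rows. Call it \emph{spread} if it has norm $o(\mu)$ on every set of $o(n)$ rows. The output layer has one row, so there every such $V$ is localized, and spread means $o(\mu)$. Write $V\prec Y$ if $|V_j|\le w_j|Y_j|$ for some bounded weights with $\sum_jw_j^2=o(n)$. We use three rules.
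\begin{enumerate}
\item[(R1)] The maps $T_{\ell r}$ and $T_{\ell r}^\top$ send localized arrays to spread arrays. If all $V_r$ are localized, then $J_\ell\sum_rJ_r^\top V_r-V_\ell\Th_\ell$ is spread.
\item[(R2)] The inner product of a localized array and a spread array is $o(\mu^2)$.
\item[(R3)] If $V\prec Y$ and $\norm Y=O(\mu)$, then $V$ is localized. If $Y$ is also spread, then $\norm V=o(\mu)$.
\end{enumerate}
Rule (R1) restates Lem.~\ref{lem:good}(c), and (R2) is the Cauchy--Schwarz inequality. For (R3), note that only $o(n)$ rows have $w_j>(\sum_iw_i^2/n)^{1/4}$.

To \emph{delete} a set $I$ of neurons is to set $H_j=0$ for $j\in I$ in the forward pass~\eqref{eq:net}. The pre-activation $Z_j$ is still computed. When two passes are compared, $\D$ denotes the unprimed quantity minus the primed one.

\begin{lemma}[Forward pass]\label{lem:fwd}
Let $\theta,\theta'$ lie within $o(\sqrt n)$ of $h$, and delete sets $I,I'$ of size $o(n)$. Put $u=\theta-\theta'$, and suppose that $\norm u+|I\triangle I'|^{1/2}=O(\mu)$. Then $\D Z_\ell$ and $\D H_\ell$ have norm $O(\mu)$, and $\D Z_\ell-J_\ell u$ is spread.
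\end{lemma}

\begin{proof}
We have $\D Z_{\ell+1}=W_{\ell+1}*\D H_\ell+u_{\ell+1}*H'_\ell$. Since $\phi$ is bounded and Lipschitz, the norm bounds follow by induction. Comparing either pass with the undeleted pass at $h$ then shows that $Z_\ell-Z_\ell^0$ and $H_\ell-H^0_\ell$ have norm $o(\sqrt n)$, and likewise for the primed pass. Therefore
\[
\D Z_{\ell+1}=G_{\ell+1}\D H_\ell+F_{\ell+1}u_{\ell+1}+o(\mu).
\]
Let $E_\ell=\D H_\ell-\La_\ell\D Z_\ell$. For $j\notin I\cup I'$,
\[
|E_j|\le C\min\big(1,\,|Z_j-Z_j^0|+|Z'_j-Z_j^0|\big)\,|\D Z_j|,
\]
so $E_\ell$ is localized by (R3). Unrolling the recursion gives $\D Z_\ell=J_\ell u+\sum_{r<\ell}T_{\ell r}E_r+o(\mu)$, and (R1) applies.
\end{proof}

\begin{lemma}[Backward pass]\label{lem:bwd}
Let $V_1,\dots,V_{p+1}$ be localized. Suppose that $\mathsf B_{p+1}=V_{p+1}$ and that, for $\ell\le p$,
\[
\mathsf D_\ell=G_{\ell+1}^\top\mathsf B_{\ell+1}+o(\mu+\norm{\mathsf B_{\ell+1}}),\qquad
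\mathsf B_\ell-\La_\ell\mathsf D_\ell-V_\ell\prec\mathsf D_\ell .
\]
Then $\mathsf D_\ell$ is spread, and up to errors of norm $o(\mu)$,
\[
\mathsf D_\ell=\sum_{r>\ell}T_{r\ell}^\top V_r,\qquad
\mathsf B_\ell=\La_\ell\mathsf D_\ell+V_\ell,\qquad
(F_\ell^\top\mathsf B_\ell)_{\ell\le p+1}=\sum_rJ_r^\top V_r .
\]
\end{lemma}

\begin{proof}
We use downward induction. The first two formulas at layer $\ell+1$ give the first at layer $\ell$. So $\mathsf D_\ell$ is spread by (R1), and (R3) gives the second formula. The third follows from the first two and~\eqref{eq:J}.
\end{proof}

\section{The clipped equations}\label{app:clip}

Fix $\tau\in(0,1)$. In layer $\ell$, let $\chi$ be the Euclidean projection onto the convex body $\{y:|y|_\ell\le\tau\}$. It is bounded, $1$-Lipschitz, and equal to the identity near the origin. Let $I$ be a set of neurons. A \emph{source} $\xi$ assigns a row vector $\xi_j$ to each neuron, with $\xi_j=0$ for $j\in I$. The pair $(\xi,I)$ is \emph{admissible} if $|I|=o(n)$, $\xi$ has $o(n)$ nonzero rows, and $\norm\xi=o(\sqrt n)$.

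Given $\theta$, run the forward pass with $I$ deleted, and then the backward pass
\begin{equation}\label{eq:back}
\begin{gathered}
B_{p+1}=-\e\sqrt n\,\nabla\Psi(f),\qquad
D_\ell=\frac1{\sqrt n}\sum_kW_{\ell+1,k}^\top B_{\ell+1}A_{\ell+1,k}^\top,\\
B_j=\mathbf 1_{\{j\notin I\}}\,\chi(D_j)\odot\phi'(Z_j)+\xi_j .
\end{gathered}
\end{equation}
We call $\theta$ a \emph{solution} for $(\xi,I)$ if
\begin{equation}\label{eq:fix}
W_1=h_1+B_1X^\top,\qquad W_{\ell,k}=h_{\ell,k}+\frac1{\sqrt n}B_\ell(H_{\ell-1}A_{\ell,k})^\top .
\end{equation}
Without clipping, source or deletion, \eqref{eq:fix} is exactly $\nabla L(\theta)=0$.

\begin{lemma}\label{lem:apriori}
Every admissible pair has a solution. For every solution, the norms of $\theta-h$, $D_\ell$ and $B_\ell$ are at most $C(\e\sqrt n+\norm\xi)=o(\sqrt n)$. These bounds also hold if $\chi$ is replaced by the identity.
\end{lemma}

\begin{proof}
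For all $\theta$ we have $\norm{H_\ell}\le C\sqrt n$ and $\norm{B_{p+1}}\le C\e\sqrt n$. Moreover,
\[
\norm{D_\ell}\le C\big(1+\norm{W_{\ell+1}-h_{\ell+1}}/\sqrt n\big)\norm{B_{\ell+1}},\qquad \norm{B_\ell}\le C\norm{D_\ell}+\norm\xi .
\]
At a solution, $\norm{W_\ell-h_\ell}\le C\norm{B_\ell}$. Downward induction gives the bounds. The same estimates show that the right side of~\eqref{eq:fix} maps the ball $\norm{\theta-h}\le\sqrt n$ into itself for large $n$. Brouwer's theorem gives a solution.
\end{proof}

The next lemma is where the norm~\eqref{eq:c} enters.

\begin{lemma}[Stability]\label{lem:stab}
Let $\theta,\theta'$ be solutions for admissible pairs $(\xi,I)$ and $(\xi',I')$, and let $\omega=\norm{\xi-\xi'}+|I\triangle I'|^{1/2}$. Then $\theta-\theta'$, $\D Z_\ell$, $\D H_\ell$, $\D D_\ell$ and $\D B_\ell$ have norm at most $C\omega$. In particular, each admissible pair has only one solution. Moreover,
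\[
\D D_\ell\quad\text{and}\quad\D Z_\ell-\D B_\ell\,\Th_\ell\quad\text{are spread at scale }\omega .
\]
\end{lemma}

\begin{proof}
Put $u=\theta-\theta'$ and work at the scale $\mu=\norm u+\omega$, which we may assume to be positive. Lem.~\ref{lem:fwd} applies by Lem.~\ref{lem:apriori}. Let $V_{p+1}=\D B_{p+1}$. Its norm is at most $C\e s\norm{\D Z_{p+1}}=O(\mu)$. In the hidden layers let $V=V^{(1)}+V^{(2)}$, where
\[
V^{(1)}_j=\chi(D'_j)\odot\big(\phi'(Z_j)-\phi'(Z'_j)\big),\qquad V^{(2)}_j=\D\xi_j\qquad(j\notin I\cup I'),
\]
and $V^{(1)}_j=0$, $V^{(2)}_j=\D B_j$ for $j\in I\cup I'$. Then $V^{(1)}\prec\D Z$, because $\chi$ is bounded and $\norm{D'}=o(\sqrt n)$. Also, $V^{(2)}$ has $o(n)$ nonzero rows and norm at most $C\omega$. So every $V_\ell$ is localized.

We check the hypotheses of Lem.~\ref{lem:bwd} for $\mathsf D=\D D$ and $\mathsf B=\D B$. By~\eqref{eq:back},
\[
\norm{\D D_\ell-G_{\ell+1}^\top\D B_{\ell+1}}\le \frac C{\sqrt n}\big(\norm{\theta-h}\,\norm{\D B_{\ell+1}}+\norm u\,\norm{B'_{\ell+1}}\big),
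\]
which gives the first. Each row of $\D B-\La\D D-V$ has norm at most $C|\D D_j|$. Except for the $o(n)$ neurons that are deleted or clipped in one of the two passes, this row equals $\D D_j\odot(\phi'(Z_j)-\phi'(Z^0_j))$. This gives the second.

By~\eqref{eq:fix}, and since $H-H^0$ and $B'$ have norm $o(\sqrt n)$, we have $u_\ell=F_\ell^\top\D B_\ell+o(\mu)$. Lem.~\ref{lem:bwd} therefore gives
\begin{equation}\label{eq:u}
u=\sum_\ell J_\ell^\top V_\ell+o(\mu).
\end{equation}
Take the inner product with $u$. By Lem.~\ref{lem:fwd} and (R2),
\[
\norm u^2=\sum_{\ell\le p+1}\langle\D Z_\ell,V_\ell\rangle+o(\mu^2).
\]
The term $\ell=p+1$ is nonpositive because $\Psi$ is convex. The contribution of $V^{(2)}$ is at most $C\mu\omega$.

To treat $V^{(1)}$, stack the hidden layers, and let $\Omega$ multiply the entry $(j,i)$ by $(\kappa|\chi(D'_j)_i|)^{1/2}$. Then $\Omega U\prec U$ for every $U$, since $\sum_j|\chi(D'_j)|\le C\sqrt n\norm{D'}=o(n)$. By the bound $|\phi''|\le\kappa$, Lem.~\ref{lem:fwd} and (R3),
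\[
\langle\D Z,V^{(1)}\rangle\le\norm{\Omega\,\D Z}^2=\norm{\Omega Ju}^2+o(\mu^2).
\]
If $\norm U=1$, then $\Omega U$ is localized at scale one. So (R1) and (R2) give
\[
\norm{J^\top\Omega U}^2=\sum_j(\Omega U)_j\Th_\ell(\Omega U)_j^\top+o(1)\le\max_j|\chi(D_j')|_\ell+o(1)\le\tau+o(1).
\]
Hence $\norm{\Omega J}^2\le\tau+o(1)$, and altogether
\[
(1-\tau)\norm u^2\le C\mu\omega+o(\mu^2).
\]
This implies $\mu\le C\omega$. The norm bounds and the claim on $\D D$ now follow from Lem.~\ref{lem:fwd} and Lem.~\ref{lem:bwd}. Finally, $\D Z_\ell-V_\ell\Th_\ell$ is spread by Lem.~\ref{lem:fwd}, \eqref{eq:u} and (R1), and $\D B_\ell-V_\ell$ is spread by Lem.~\ref{lem:bwd}.
\end{proof}

A bar denotes the solution for $(0,\emptyset)$.

\begin{lemma}\label{lem:ref}
If $\beta<\infty$, then $f(\bar\theta)=\rho\,\alpha\Th_{p+1}+o(1)$. Up to errors of norm $o(\e\sqrt n)$, we have $\bar B_{p+1}=\e\sqrt n\,\alpha$ and $\bar B_\ell=\e\La_\ell Y_\ell$ for $\ell\le p$.
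\end{lemma}

\begin{proof}
Take $\mu=\e\sqrt n$. As in the last proof, Lem.~\ref{lem:bwd} applies to $(\bar D,\bar B)$, now with $V_{p+1}=\bar B_{p+1}$ and all other $V_\ell$ zero. Up to $o(\mu)$, it gives $\bar B_\ell=\La_\ell T_{p+1,\ell}^\top\bar B_{p+1}$ and $\bar\theta-h=J_{p+1}^\top\bar B_{p+1}$. Lem.~\ref{lem:fwd} with $\theta'=h$, together with (R1), then yields $\bar Z_{p+1}=Z^0_{p+1}+\bar B_{p+1}\Th_{p+1}+o(\mu)$. Put $\bar\alpha=-\nabla\Psi(f(\bar\theta))$. Since $s=O(\sqrt{\log n})$, we get $f(\bar\theta)=\rho\,\bar\alpha\Th_{p+1}+o(1)$. Every limit point of the bounded sequence $\bar\alpha$ thus solves~\eqref{eq:alpha}, so $\bar\alpha\to\alpha$.
\end{proof}

We now return to the unclipped loss, and allow penalties on a set $S$ of neurons:
\begin{equation}\label{eq:pen}
L_P=L+\nu\sum_{j\in S}P_j(Z_j),\qquad P_j\in C^1,\quad P_j\ge0,\quad|\nabla P_j|\le C .
\end{equation}
The case $S=\emptyset$ is $L$ itself. Since $\Psi$ is Lipschitz and $\phi$ is bounded, $L_P$ is coercive.

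\begin{lemma}\label{lem:source}
Let $|S|=o(n)$. Every critical point of $L_P$ is the solution for the admissible pair $(\xi,\emptyset)$, where
\[
\xi_j=\big(D_j-\chi(D_j)\big)\odot\phi'(Z_j)-\mathbf 1_{\{j\in S\}}\nabla P_j(Z_j).
\]
Moreover, $\norm\xi\le C\norm{\bar D-\chi(\bar D)}+C|S|^{1/2}$.
\end{lemma}

\begin{proof}
A critical point solves the unclipped equations with source $-\nabla P_j(Z_j)$ on $S$. By Lem.~\ref{lem:apriori}, $\norm D=o(\sqrt n)$. So the set $\mathcal O=\{j:|D_j|_\ell>\tau\}$ has size $o(n)$, and $(\xi,\emptyset)$ is admissible. With this source, \eqref{eq:back} reproduces the unclipped backward pass. The quantity $|D_j-\chi(D_j)|$ is a distance to a convex set, so it is at most $|\bar D_j-\chi(\bar D_j)|+|D_j-\bar D_j|$. It vanishes outside $\mathcal O$. By Lem.~\ref{lem:stab}, $D-\bar D$ has norm $o(\norm\xi)$ on $\mathcal O$. Hence
\[
\norm\xi\le C\norm{\bar D-\chi(\bar D)}+o(\norm\xi)+C|S|^{1/2}.\qedhere
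\]
\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\subsection{Cavity fields}

Let $I$ be a deterministic set of neurons in layer $\ell$, and let $\xi$ be deterministic. The entries of $h$ \emph{attached} to a neuron $j$ are row $j$ of $h_\ell$ and column $j$ of $h_{\ell+1}$. For $j\in I$ we have $H_j=0$ and $B_j=0$. So~\eqref{eq:fix} sets the attached weights equal to their field, and the remaining equations do not involve them. In the solution for $(\xi,I)$, for $j\in I$,
\begin{equation}\label{eq:cav}
Z_j=\frac1{\sqrt n}\sum_k(h_{\ell,k})_{j\cdot}H_{\ell-1}A_{\ell,k},\qquad
D_j=\frac1{\sqrt n}\sum_k(h_{\ell+1,k})_{\cdot j}^\top B_{\ell+1}A_{\ell+1,k}^\top ,
\end{equation}
with $Z_j=(h_1)_{j\cdot}X$ in the first layer. Given the entries not attached to $I$, all these vectors are independent centered Gaussians.

We use this together with $\mathcal E_n$ in the following way. Uniqueness of the solution, and any bound on its $H$ and $B$, are events that depend only on the unattached entries. Whenever such an event contains $\mathcal E_n$, we condition on it and apply a Gaussian estimate. The probability of the complement of $\mathcal E_n$ is paid only once.

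Let $(z_j,y_j)$ be the value of $(Z_j,D_j)$ in the solution for $(0,\{j\})$. Lem.~\ref{lem:stab} with $\omega=1$ gives
\begin{equation}\label{eq:Dy}
\max_j|\bar D_j-y_j|=o(1)\quad\text{on }\mathcal E_n .
\end{equation}

\begin{lemma}\label{lem:tails}
\begin{enumerate}[(a)]
\item Let $t>0$. If $\beta<\infty$, then $\mathbb P(\mathcal E_n,\ |y_j|_\ell>t)\le n^{-\beta t^2+o(1)}$ uniformly in $j$. If $\beta=\infty$, this probability is $O(n^{-2})$.
\item Suppose that $c_\ell=c_*$ and $\Sigma_\ell\succ0$. Let $v$ attain the maximum defining $c_\ell$, and put $y^\circ=v\Gamma_\ell^{1/2}/c_*$, so that $|y^\circ|_\ell=1$. Fix $z^*\in\R^{M_\ell}$ and $t,\gamma,\delta>0$ with $\beta t^2+\delta<1$. With high probability, at least $n^{1-\beta t^2-\delta}$ neurons of layer $\ell$ satisfy $|z_j-z^*|+|y_j-ty^\circ|\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lem.~\ref{lem:apriori}, the covariance of $y_j$ is $O(\e^2)$. This settles $\beta=\infty$. Now let $\beta<\infty$, and let $I$ be a set of at most $n/\log^2n$ neurons in layer $\ell$. By Lem.~\ref{lem:stab}, deleting $I$ changes $\bar H$ and $\bar B$ by $O(|I|^{1/2})=o(\e\sqrt n)$. By Lem.~\ref{lem:good}(b), Lem.~\ref{lem:fwd} and Lem.~\ref{lem:ref}, the two vectors in~\eqref{eq:cav} for $(0,I)$ have covariances $\Sigma_\ell+o(1)$ and $\e^2(\Gamma_\ell+o(1))$.

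Thus $y_j$ has the conditional law of $\e g(\Gamma_\ell^{1/2}+o(1))$, where $g$ is a standard Gaussian vector of fixed dimension. The norm $|\cdot|_\ell$ of this vector is at most $\e(c_*+o(1))|g|$. Since $\nu^2/(2c_*^2)=(\beta+o(1))\log n$, part (a) follows.

For (b), fix $I$ of size $\lfloor n/\log^2n\rfloor$, and let $(z_j^I,y_j^I)_{j\in I}$ be the vectors~\eqref{eq:cav} for $(0,I)$. They are conditionally independent. The event $|z^I_j-z^*|\le\gamma/2$ has probability at least $c$, because $\Sigma_\ell\succ0$. The event $|g-t\nu v/c_*|\le1$ has probability $n^{-\beta t^2+o(1)}$, and it implies $y^I_j=ty^\circ+o(1)$. The number of $j\in I$ for which both events occur is binomial with mean $n^{1-\beta t^2+o(1)}$. So it exceeds $n^{1-\beta t^2-\delta}$ with high probability.

It remains to compare $(z_j^I,y_j^I)$ with $(z_j,y_j)$. Both solutions delete $j$, so the difference is Gaussian given the entries not attached to $j$. By Lem.~\ref{lem:stab}, its variance is $O(|I|/n)=O(\log^{-2}n)$. With high probability it is $o(1)$ for all $j\in I$.
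\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:trivial}]
Choose $\beta^{-1/2}<t<\tau<1$. By Lem.~\ref{lem:tails}(a), a union bound over the $pn$ neurons, and~\eqref{eq:Dy}, with high probability $|\bar D_j|_\ell\le\tau$ for all $j$. Lem.~\ref{lem:source} with $S=\emptyset$ then shows that every critical point has $\xi=0$. By Lem.~\ref{lem:stab} it equals $\bar\theta$. A global minimum exists by coercivity.
\end{proof}

\subsection{The upper bound}

Let $0<\beta<1$. For a small $\delta>0$, set
\[
\tau=1-\delta,\qquad R=n^{1-\beta(1-4\delta)^2}.
\]
Let $\Xi$ be the set of sources with at most $R$ nonzero rows and $\norm\xi^2\le R$. By choosing a support and then a net on it, we see that $\Xi$ has an $n^{-2}$-net of size $\exp(CR\log n)$.

\begin{lemma}\label{lem:sparse}
With high probability, for all penalties~\eqref{eq:pen} with $|S|\le R/\log n$, the source of every critical point of $L_P$ lies in $\Xi$.
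\end{lemma}

\begin{proof}
By Lem.~\ref{lem:tails}(a) with $t=1-3\delta$, Markov's inequality and~\eqref{eq:Dy}, with high probability at most $R/\log n$ neurons have $|\bar D_j|_\ell>1-2\delta$. Taking a large $t$ also gives $\max_j|\bar D_j|\le C$. Lem.~\ref{lem:source} now gives $\norm\xi^2\le CR/\log n$. Apart from those neurons and the ones in $S$, a neuron with $\xi_j\ne0$ has $|D_j-\bar D_j|_\ell\ge\delta$. By Lem.~\ref{lem:stab} there are at most $C\norm\xi^2$ such neurons.
\end{proof}

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:count}, and of Thm.~\ref{thm:quality}]
Assign to each critical point a net point within $n^{-2}$ of its source. By Lem.~\ref{lem:stab}, two critical points with the same net point are at distance at most $Cn^{-2}<1/n$. Hence $\log\crt\le CR\log n$. The same lemma gives $\norm{\theta-\bar\theta}\le C\sqrt R$ and $|f(\theta)-f(\bar\theta)|\le Cs\sqrt{R/n}$ for every critical point. Take $\delta$ small in terms of $\eta$, and use $s=O(\sqrt{\log n})$ and Lem.~\ref{lem:ref}.
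\end{proof}

\subsection{The lower bound}

\begin{lemma}[Decoupling]\label{lem:dec}
Suppose that $\beta(1-4\delta)^2>1/2$ or $p=1$. With high probability, uniformly over all $\xi\in\Xi$ and all neurons $j$, the solution for $(\xi,\emptyset)$ satisfies
\[
|Z_j-z_j-B_j\Th_\ell|+|D_j-y_j|=o(1+|\xi_j|).
\]
\end{lemma}

\begin{proof}
Let $\xi'$ be $\xi$ with row $j$ set to zero, and let primes denote the solution for $(\xi',\{j\})$. Then $B'_j=0$, and Lem.~\ref{lem:stab} with $\omega=1+|\xi_j|$ gives the claim with $(Z'_j,D'_j)$ in place of $(z_j,y_j)$. We must show that $(Z'_j-z_j,\,D'_j-y_j)=o(1)$, uniformly in $j$ and $\xi'$.

By Lem.~\ref{lem:stab}, the arrays $H$ and $B$ of the solutions for $(\xi',\{j\})$ and $(0,\{j\})$ differ by at most $C\sqrt R$. If $p=1$, then $Z'_j=z_j$. In that case~\eqref{eq:cav} gives $|D'_j-y_j|\le C\sqrt{R/n}\,\log n=o(1)$, because with high probability all entries of $h_2$ are at most $\log n$ in absolute value.

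For general $p$ and deterministic $\xi'$, \eqref{eq:cav} shows that the difference is conditionally Gaussian with variance at most $CR/n$. Take a union bound over $j$ and over an $n^{-2}$-net of the sources in $\Xi$ that vanish at $j$. With high probability, all these differences are at most
\[
C\sqrt{R/n}\,\sqrt{R\log n}=o(1),
\]
since $R\le n^{1/2-c}$. Lem.~\ref{lem:stab} extends the bound from the net to all $\xi'$.
\end{proof}

In dimension greater than one, a non-convex function need not have a linear tilt with two nondegenerate minima. The next lemma uses the coordinatewise form of the nonlinearity.

\begin{lemma}[Two wells]\label{lem:wells}
Let $\Th_\ell\succ0$ and $|y^\circ|_\ell=1$. For all but finitely many $t>1$, there is a $z^*$ such that
\[
U(z)=\tfrac12(z-z^*)\Th_\ell^{-1}(z-z^*)^\top-t\sum_iy^\circ_i\,\phi(z_i)
\]
has two distinct local minima with positive definite Hessians.
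\end{lemma}

\begin{proof}
Let $U_0$ be the function with $z^*=0$. Changing $z^*$ adds an arbitrary linear term and a constant. The Hessian is $\Th_\ell^{-1}-t\,\diag(y_i^\circ\phi''(z_i))$. Consider the corners of the cube $[-z_0,z_0]^{M_\ell}$. Excluding finitely many $t$, the Hessian is nonsingular at all of them. At a corner where $y^\circ_i\phi''(z_i)=\kappa|y^\circ_i|$ for all $i$, it has a negative eigenvalue, because $t|y^\circ|_\ell>1$. At the opposite corner it is positive definite. So some edge, in a direction $e_i$, joins a corner with Hessian $N\succ0$ to a corner where the Hessian has a negative eigenvalue. In particular $y^\circ_i\neq0$.

Along this edge the Hessian is $N-\lambda e_i^\top e_i$, with $\lambda$ strictly increasing from zero. It becomes singular at an interior point $\hat z$, with kernel vector $a=e_iN^{-1}$, and $a_i>0$. The other coordinates of $\hat z$ equal $\pm z_0$, where $\phi'''$ vanishes. So the third derivative of $U_0$ at $\hat z$ along $a$ is $-ty^\circ_i\phi'''(\hat z_i)a_i^3\ne0$, while the second is zero. Hence $U_0$ lies strictly below its tangent plane at $\hat z$ somewhere. By continuity, the same holds for the tangent planes at all points near $\hat z$.

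Among these points, those with positive definite Hessian form a nonempty open set. Its image under $\nabla U_0$ is open, so by Sard's theorem it contains a regular value of $\nabla U_0$. Write this value as $z^*\Th_\ell^{-1}$. Then $U$ has a nondegenerate local minimum that is not global. It also has a global minimum, which is nondegenerate because the value is regular.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:count}]
Choose a layer with $c_\ell=c_*$ and $\Sigma_\ell\succ0$. Then $\Th_\ell\succeq\Sigma_\ell\succ0$. Take $y^\circ$ from Lem.~\ref{lem:tails}(b). Choose $t>1$ as in Lem.~\ref{lem:wells} and $\delta>0$ so that Lem.~\ref{lem:dec} applies and $\beta t^2+\delta<\min(1,\beta+\eta)$. Let $z^*$ and $U$ be given by Lem.~\ref{lem:wells}, with minima $z^+$ and $z^-$.

Choose $0<r<|z^+-z^-|/4$ and $c_0>0$ such that the radial derivative of $U$ about $z^\pm$ is at least $c_0$ for $r/2\le|z-z^\pm|\le2r$. This radial derivative is everywhere at least $-C_0$, for some constant $C_0$, because $\nabla U(z)-(z-z^\pm)\Th_\ell^{-1}$ is bounded. Let $P^\pm(z)=\psi(|z-z^\pm|)$, where $\psi$ is $C^1$ and nondecreasing, vanishes on $[0,r]$, and has slope $C_0+c_0$ on $[2r,\infty)$. Then
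\begin{equation}\label{eq:push}
|\nabla U(z)+\nabla P^\pm(z)|\ge c_0\qquad\text{whenever }|z-z^\pm|\ge r/2 .
\end{equation}

Fix a small $\gamma>0$. By Lem.~\ref{lem:tails}(b), with high probability there is a set $S$ of exactly $\lceil n^{1-\beta t^2-\delta}\rceil\le R/\log n$ neurons of layer $\ell$ with $|z_j-z^*|+|y_j-ty^\circ|\le\gamma$. We also work on the events of Lem.~\ref{lem:sparse} and Lem.~\ref{lem:dec}, which cover all penalties and sources at once. For $\sigma\in\{+,-\}^S$, let $\theta_\sigma$ be a global minimum of $L_P$ with $P_j=P^{\sigma_j}$. Its source lies in $\Xi$.

Consider $j\in S$ at $\theta_\sigma$. We have $|\xi_j|\le C(1+|D_j|)$ and $|y_j|\le C$, so Lem.~\ref{lem:dec} first shows that $D_j$ and $\xi_j$ are bounded. Since $B_j=D_j\odot\phi'(Z_j)-\nabla P_j(Z_j)$, the same lemma then gives
\[
(Z_j-z_j)\Th_\ell^{-1}-y_j\odot\phi'(Z_j)+\nabla P_j(Z_j)=o(1).
\]
Hence $|\nabla U(Z_j)+\nabla P_j(Z_j)|\le C\gamma+o(1)$, with $C$ independent of $\gamma$. For small $\gamma$ this is less than $c_0$, and~\eqref{eq:push} forces $|Z_j-z^{\sigma_j}|<r/2$.

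Thus every penalty vanishes in a neighborhood of $\theta_\sigma$, and $\theta_\sigma$ is a local minimum of $L$. If $\sigma\ne\sigma'$, some pre-activation $Z_j$ differs by at least $3r$ between $\theta_\sigma$ and $\theta_{\sigma'}$. Lem.~\ref{lem:fwd} then gives $\norm{\theta_\sigma-\theta_{\sigma'}}\ge c>1/n$. Therefore $\log\crt_0\ge|S|\log2\ge n^{1-\beta-\eta}$ for large $n$.
\end{proof}

\end{document}
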